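\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Robust team-optimal policies with optimal backup
complexity and optimal error tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robust team Markov game, the expensive step of planning is the
sweep over all joint actions, whose number is exponential in the size
of the team. Huang, Cao, and Wang stated that their team policy
iteration finds an $\epsilon$-optimal policy after finitely many sweeps
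if backups have error $O((1-\lambda)^2\epsilon)$, where $\lambda$ is
the discount factor. We show that their iteration can oscillate
forever, and we prove a stronger theorem for a different iteration. On
a game with $m$ states it makes at most $m$ sweeps, whatever $\lambda$
and $\epsilon$ are. Its remaining backups number about the square root
of the number of joint actions, times a polynomial. It tolerates any
fixed approximation of the backups with error below
$(1-\lambda)\epsilon/2$. Both guarantees are optimal. No algorithm
tolerates an error above this threshold, and in the worst case every
randomized algorithm needs as many backups as $\Omega(m)$ sweeps, even
if the backups are exact and reveal the worst-case transitions.
\end{abstract}

\begin{IEEEkeywords}
Robust dynamic programming, team Markov games, policy iteration, query
complexity.
\end{IEEEkeywords}

\section{INTRODUCTION}
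\IEEEPARstart{T}{eam} Markov games describe players who control a
common Markov chain and share one payoff. When the transition
probabilities are only known to lie in an uncertainty set, the team
seeks a policy with the best worst-case return. For rectangular sets
this is a robust Markov decision process~\cite{iyengar,nilim} whose
actions are the joint actions of the players. The basic operation is
the \emph{robust backup}, which computes the worst-case one-step return
of one joint action in one state. A \emph{sweep} performs this
operation for every state and joint action. Since the number of joint
actions is exponential in the number of players, two questions are
central: how many sweeps are needed, and how accurate must the backups
be?

Huang, Cao, and Wang~\cite{hcw} proposed robust approximate Team Policy
Iteration (raTPI). Their main results, Theorems~3 and~4, assert that it
stops with an $\epsilon$-optimal policy after finitely many sweeps if
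each backup has error below $(1-\lambda)^2\epsilon/(2+2\lambda)$. They
also give a conditional asymptotic rate. Here we determine the
worst-case order of the number of sweeps for large teams and the exact
threshold for the error.

\subsection{Related work}
Let $m$ be the number of states and $H=1/(1-\lambda)$. Robust value
iteration needs $O(H\log(H/\epsilon))$ sweeps~\cite{iyengar,nilim}.
Modified and partial policy iteration~\cite{ks,hpw} insert cheaper
evaluation steps between the sweeps. In raTPI the worst-case
transitions are frozen during these steps, as in the method of
Pollatschek and Avi-Itzhak~\cite{pai}, which van der Wal~\cite{vdw}
showed can cycle. Convergent variants use lookahead~\cite{ws} or a
residual test~\cite{bhp}. The latter matches the worst-case bound of
value iteration and allows errors of order $(1-\lambda)^2\epsilon$.

The dependence on $H$ can be made logarithmic by treating the Bellman
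operator as a maximum-norm contraction, each evaluation of which is one
sweep. The method of Chen, Li, and Yannakakis~\cite{cly} then uses
$O(m\log(H/\epsilon))$ sweeps, but exponential time. A recent algorithm
of OpenAI~\cite{openai}, explained by Fearnley~\cite{fearnley}, runs in
polynomial time with $O(m^{60}\log(mH/\epsilon))$ sweeps. Suilen and
P\'erez~\cite{sp} applied it to robust Markov decision processes, using
backups of arbitrary precision.

The closest antecedent of our algorithm is Clarkson's sampling method
for linear programs~\cite{clarkson}. Halman~\cite{halman} showed that
several classes of games are LP-type problems, to which that method
applies. The ideas that a random sample leaves few violated
constraints, and that each round captures a new member of an optimal
basis, are Clarkson's. In exact arithmetic they already give $O(m)$
rounds, and we claim no novelty for that case. That argument uses exact
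solutions of subproblems and exact violation tests, neither of which
approximate backups provide.

\subsection{Contributions}
We introduce \emph{pooled Team Policy Iteration} (pTPI), which accesses
the game only through approximate values of backups.

First, pTPI returns an $\epsilon$-optimal stationary policy after at
most $\min\{m,O(H\log(H/\epsilon))\}$ sweeps (Theorem~\ref{th:main}).
Its other backups are of lower order as the team grows, and it runs in
polynomial time. The bound of $m$ sweeps holds for any fixed
approximation with error below $(1-\lambda)\epsilon/2$. This is more
than $H$ times the tolerance in~\cite{hcw}, and the constant $1/2$ is
optimal (Proposition~\ref{pr:tol}). Errors chosen by an adaptive
adversary are tolerated up to half of this threshold.

Second, each of the two terms in the minimum is attained, up to a
constant factor, by a lower bound against all randomized algorithms
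(Theorem~\ref{th:lower}). These algorithms need not work in sweeps and
may see the worst-case transitions. Thus the worst-case backup
complexity for a large joint action set $\cA$ is $\Theta(m^2|\cA|)$. We
also show that $\Omega(\sqrt m)$ sweeps are needed already at constant
relative accuracy when $H\ge m$. To our knowledge, these lower bounds
and the guarantee under approximate backups are new.

\textbf{Notation}: $\|\cdot\|$ is the maximum norm, $\one$ is the
all-ones vector, and $\Delta(\cS)$ is the set of distributions on
$\cS$. Inequalities between vectors hold componentwise, and $\max v$ is
the largest component of $v$.

\section{Problem formulation and preliminaries}
This section recalls the model, defines the cost of an algorithm, and
explains why raTPI has to be changed.

\subsection{Robust team Markov games}
The state set $\cS$ has $m$ elements. The joint action set of the $n$
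players is the finite set $\cA=\cA^1\times\dots\times\cA^n$. The team
payoff satisfies $|r(s,a,s')|\le1$, and $\lambda\in(0,1)$. Each pair
$(s,a)$ has a finite nonempty uncertainty set
$\mathcal P_{s,a}\subset\Delta(\cS)$, from which nature chooses
independently of the other pairs. The robust backup is
\[
\rho_{s,a}(v)=\min_{p\in\mathcal P_{s,a}}\sum_{s'}p(s')
\bigl[r(s,a,s')+\lambda v(s')\bigr].
\]
Using a minimizer for $v$ in the expression for $u$ gives
\begin{equation}\label{eq:basic}
\rho_{s,a}(u)-\rho_{s,a}(v)\le\lambda\max(u-v).
\end{equation}
In particular, $\rho_{s,a}$ is monotone and $\lambda$-Lipschitz. It
maps $[-H,H]^m$ into $[-H,H]$.

For a joint decision rule $d:\cS\to\cA$, put
\[
(\mathscr T_dv)(s)=\rho_{s,d(s)}(v),\qquad
(\mathscr Yv)(s)=\max_{a}\rho_{s,a}(v).
\]
By~\cite{iyengar,nilim}, the worst-case return $v_d$ of the stationary
policy $d$ is the unique fixed point of $\mathscr T_d$, and
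$v^*=\max_dv_d$ is the unique fixed point of $\mathscr Y$. We fix a
rule $d^*$ with $\mathscr T_{d^*}v^*=v^*$. Throughout,
$0<\epsilon\le H$.

\begin{definition}
A rule $d$ is \emph{$\epsilon$-robust team-optimal} if
$v_d\ge v^*-\epsilon\one$.
\end{definition}

\subsection{Approximate backups}
A \emph{call} submits $(s,a,v)$ and receives a number
$\tilde\rho_{s,a}(v)$ within $\delta$ of $\rho_{s,a}(v)$. A sweep is
$m|\cA|$ calls. We treat two error models together by means of a
parameter $\kappa$.
\begin{itemize}
\item \emph{Fixed errors} ($\kappa=0$). Here $\tilde\rho$ is an
arbitrary function, fixed before the run. It need not be monotone or
continuous.
\item \emph{Adaptive errors} ($\kappa=2\delta$). Each answer may depend
on the whole run so far, including its random choices.
\end{itemize}
Our algorithm only submits vectors in $[-H,H]^m$. We may therefore
assume that all its answers lie in $[-H,H]$, since truncation does not
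increase the error.

\subsection{Frozen transitions}
At iteration $t$, raTPI finds the greedy actions and their worst-case
transitions. It then applies the resulting affine Gauss--Seidel update
$M_t+1$ times. Theorem~3 of~\cite{hcw} asserts convergence for all
$\{M_t\}$ whenever the first update does not decrease $v^0$. The
following example, of the kind found in~\cite{vdw}, shows that this is
false.

\begin{proposition}\label{pr:cycle}
There is a two-state game with $\lambda=3/4$ in which $v^0=0$ is an
admissible start, but exact raTPI with all $M_t\ge3$ does not converge
and, for $\epsilon\le2$, does not stop.
\end{proposition}
\begin{IEEEproof}
The second state is absorbing with payoff $0$. The first has two
actions. Under $a$, nature either stays with payoff $1/2$ or leaves
with payoff $1$. Action $a'$ stays with payoff $0$. At value $x$ of the
first state, the two backups are $\min\{\frac12+\frac34x,1\}$ and
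$\frac34x$. Put $\theta=(3/4)^{M_t+1}<1/3$.

If $x\in[0,\frac23)$, raTPI selects $a$ with the staying transition,
and the next iterate is $2-\theta(2-x)\in(\frac43,2]$. If
$x\in(\frac43,2]$, it selects $a'$, and the next iterate is
$\theta x\in[0,\frac23)$. In both cases the Bellman residual exceeds
$1/3$, while the stopping threshold is $\epsilon/6$.
\end{IEEEproof}

\section{Robust team-optimal policy seeking}
Our algorithm keeps a pool $\cB_s\subseteq\cA$ of joint actions for
each state. It alternates between solving the game restricted to the
pools and one sweep that enlarges them.

\subsection{The pTPI algorithm}
Assume that
\begin{equation}\label{eq:tol}
2\delta+\kappa<(1-\lambda)\epsilon,
\end{equation}
and set
\begin{align*}
\tau&=\tfrac13\bigl[(1-\lambda)\epsilon-2\delta-\kappa\bigr],
\qquad L=\ln(mH/\tau),\\
J&=\min\{m,\lceil H\ln(2/\tau)\rceil\}.
\end{align*}
Let $\cX$ be the uniform grid on $[-H,H]^m$ with
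$N=\lceil8H^2/\tau\rceil+1$ points per axis. Its mesh $g$ is at most
$\tau/(4H)$. Put $\Lambda=\ln(m|\cA||\cX|)=O(mL+\ln|\cA|)$.

\begin{definition}
An \emph{evaluation routine with $T$ queries} is a deterministic
procedure with the following property. Given oracle access to any
$\lambda$-contraction $f$ of $[-H,H]^m$ into itself, it queries at most
$T$ points, all in $\cX$, and its last query $w$ satisfies
$\|f(w)-w\|\le\tau$.
\end{definition}

In iteration $t$ we run such a routine. At its $j$-th query $y^j$, we
compute
\begin{equation}\label{eq:raw}
u^j(s)=\max\Bigl\{v^{t-1}(s),\
\max_{a\in\cB_s}\tilde\rho_{s,a}(y^j)\Bigr\}.
\end{equation}
These vectors need not be the values of any contraction. We therefore
give the routine the answer $z^j$, where $z^1=u^1$ and, for $j>1$,
$z^j(s)$ is the point nearest to $u^j(s)$ in
\begin{equation}\label{eq:clip}
\bigcap_{i<j}\bigl\{x\in\mathbb R:
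|x-z^i(s)|\le\lambda\|y^j-y^i\|\bigr\}.
\end{equation}
Intersections of this kind are used in~\cite{cly2} to keep answers
consistent. Online correction of inexact oracles for convex
optimization appears in~\cite{kmjb}.

Lemma~\ref{lm:clip} below shows that, for all $j$ and $s$, there are
indices $i,i'\le j$ with
\begin{align}
z^j(s)&\le u^i(s)-\lambda\|y^j-y^i\|,\label{eq:low}\\
z^j(s)&\ge u^{i'}(s)+\lambda\|y^j-y^{i'}\|.\label{eq:up}
\end{align}
We take the action for state $s$ from query $i$, and we sweep state $s$
at the point $y^{i'}$. Different states may thus be swept at different
points. In this way every action is compared with the pool at a point
where the pool was actually evaluated, so the correction costs no
tolerance.

\begin{algorithm}
\caption{pooled Team Policy Iteration (pTPI)}
\begin{algorithmic}[1]
\STATE Set $v^0=-H\one$ and $t=1$, and choose any rule $d_0$. For each
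$s$, let $\cB_s$ consist of $q=\lceil\sqrt{J|\cA|\Lambda}\rceil$
independent uniform draws from $\cA$.
\STATE (Pool evaluation) Run the routine with the answers defined by
(\ref{eq:raw}) and (\ref{eq:clip}). Let $j$ be its last query, and set
$v^t=z^j$.
\STATE For each $s$, find $i,i'$ satisfying (\ref{eq:low}) and
(\ref{eq:up}). Set $\bar y^s=y^{i'}$ and $c_s=u^{i'}(s)$. If
$v^t(s)>v^{t-1}(s)$, let $d_t(s)$ be an action attaining $u^i(s)$ in
(\ref{eq:raw}). Otherwise let $d_t(s)=d_{t-1}(s)$.
\STATE If $t=J+1$, return $d_t$.
\STATE (Sweep) For every $(s,a)$, add $a$ to $\cB_s$ if
$\tilde\rho_{s,a}(\bar y^s)>c_s+\kappa$.
\STATE If nothing was added, return $d_t$. Otherwise increase $t$ by
one and go to step~2.
\end{algorithmic}
\end{algorithm}

\subsection{The convergence analysis}
We first analyze one evaluation with fixed pools, and then the growth
of the pools. The lemmas are proved in the Appendix.

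\subsubsection{Fixed pools}
Two routines are available. The first is rounded value iteration, and
the second rests on~\cite{openai,fearnley}.

\begin{lemma}\label{lm:routine}
There are evaluation routines with (a) $T=O(HL)$, and with (b)
$T=O(m^{60}L)$ and running time polynomial in $m$ and $L$.
\end{lemma}

\begin{lemma}\label{lm:clip}
Let the vectors $u^j\in[-H,H]^m$ be chosen arbitrarily. Then the sets
(\ref{eq:clip}) are nonempty, and indices satisfying (\ref{eq:low}) and
(\ref{eq:up}) exist. The routine stops at some $j\le T$ with
$\|z^j-y^j\|\le\tau$.
\end{lemma}

Put $\alpha=\delta+\kappa+\tau$. Part (b) of the next proposition is a
form of the monotonicity technique of~\cite{swwy}.

\begin{proposition}\label{pr:eval}
In every iteration $t$:

(a) $v^{t-1}\le v^t\le H\one$;

(b) $v_{d_t}\ge v^t-H(\delta+\tau)\one$;

(c) $\rho_{s,a}(v^t)\le v^t(s)+\alpha$ whenever $a$ belongs to $\cB_s$
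during the evaluation, or is tested and not added in the subsequent
sweep.
\end{proposition}
\begin{IEEEproof}
By induction, $v^{t-1}\le u^i\le H\one$ for all $i$. Hence
(\ref{eq:low}) and (\ref{eq:up}) give (a).

For (b), we show by induction that
\begin{equation}\label{eq:sub}
\mathscr T_{d_t}v^t\ge v^t-(\delta+\tau)\one.
\end{equation}
This holds for $t=0$ because $-1-\lambda H=-H$. If
$v^t(s)=v^{t-1}(s)$, the action at $s$ is unchanged, and the inequality
at $s$ persists by monotonicity. Otherwise (\ref{eq:low}) gives
$u^i(s)>v^{t-1}(s)$. So $u^i(s)$ is indeed attained by an action
$a=d_t(s)$, and
\begin{align*}
\rho_{s,a}(v^t)&\ge\rho_{s,a}(y^i)-\lambda\|y^j-y^i\|
 -\lambda\|z^j-y^j\|\\
&\ge u^i(s)-\delta-\lambda\|y^j-y^i\|-\tau\\
&\ge v^t(s)-\delta-\tau.
\end{align*}
By (\ref{eq:basic}) and (\ref{eq:sub}),
$\max(v^t-v_{d_t})\le\delta+\tau+\lambda\max(v^t-v_{d_t})$, which is
(b).

In both cases of (c), a call to $(s,a,y^{i'})$ returned at most
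$u^{i'}(s)+\kappa$. Therefore
\[
\rho_{s,a}(v^t)\le u^{i'}(s)+\kappa+\delta
+\lambda\|y^j-y^{i'}\|+\tau,
\]
and (\ref{eq:up}) completes the proof.
\end{IEEEproof}

\subsubsection{Growing pools}
The initial sample keeps the pools small, although the test points
depend on that sample.

\begin{lemma}\label{lm:pool}
In both error models, the expected final size of each pool is at most
$5\sqrt{J|\cA|\Lambda}$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{th:main}
Suppose that the errors are fixed with $\delta<(1-\lambda)\epsilon/2$,
or adaptive with $\delta<(1-\lambda)\epsilon/4$. Then the following
hold for Algorithm~1.

(a) For every outcome of the sample, the sequence $\{v^t\}$ is
nondecreasing, at most $J\le m$ sweeps are made, and the returned rule
is $\epsilon$-robust team-optimal.

(b) The expected total number of calls is at most
\begin{equation}\label{eq:cost}
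Jm|\cA|\Bigl(1+10\,T\sqrt{J\Lambda/|\cA|}\Bigr).
\end{equation}

(c) With the routine of Lemma~\ref{lm:routine}(b), the work per call is
polynomial in $m$, $L$, $\log|\cA|$, and the bit lengths of the
rational parameters and answers.
\end{theorem}
\begin{IEEEproof}
The hypothesis is (\ref{eq:tol}). Put $E_t=\max(v^*-v^t)$. By
Proposition~\ref{pr:eval}(a), $E_t$ is nonincreasing and $E_1\le2H$.
Call a state $s$ \emph{deficient} at $t$ if
\[
\rho_{s,d^*(s)}(v^t)>v^t(s)+\alpha.
\]
By Proposition~\ref{pr:eval}(c), the next sweep then adds $d^*(s)$ to
$\cB_s$, and $s$ is never deficient again. So each state is deficient
at most once. If $s$ is not deficient at $t$, then (\ref{eq:basic})
gives
\begin{equation}\label{eq:good}
v^*(s)=\rho_{s,d^*(s)}(v^*)\le v^t(s)+\alpha+\lambda E_t.
\end{equation}
In particular, $E_t\le H\alpha$ if no state is deficient at $t$.

We claim that $E_t\le H(\alpha+\tau)$ on termination. If the algorithm
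stops in step~6, no state is deficient, and the claim follows. Suppose
that it stops in step~4. If $J=m$, one of the $m+1$ iterations has no
deficient state, and the claim follows because $E_t$ is nonincreasing.

It remains to treat $J=\lceil H\ln(2/\tau)\rceil$. Every state
satisfies (\ref{eq:good}) at $t$ or at $t+1$. Since $v^{t+1}\ge v^t$
and $E_{t+1}\le E_t$, this gives $E_{t+1}\le\alpha+\lambda E_t$. Hence
\[
E_{J+1}\le H\alpha+2He^{-J/H}\le H(\alpha+\tau).
\]

The claim and Proposition~\ref{pr:eval}(b) now yield
\[
\max(v^*-v_{d_t})\le H(2\delta+\kappa+3\tau)=\epsilon,
\]
which proves (a).

The sweeps use at most $Jm|\cA|$ calls. There are at most $J+1\le2J$
evaluations, each using at most $T\sum_s|\cB_s|$ calls. Thus (b)
follows from Lemma~\ref{lm:pool}.

Finally, every number $z^j(s)$ lies in $[-H,H]$ and differs from $-H$
or from an answer by an integer multiple of $\lambda g$. All numbers
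therefore have polynomial length. Forming (\ref{eq:clip}) and finding
$i,i'$ takes $O(mT^2)$ arithmetic operations per evaluation. This
proves (c).
\end{IEEEproof}

As $|\cA|\to\infty$, the bound (\ref{eq:cost}) is $(1+o(1))Jm|\cA|$.
Running the routine directly on the whole game would cost $Tm|\cA|$
calls. The second term of (\ref{eq:cost}) falls below this once
$|\cA|>100J^3\Lambda$, which takes only $O(\log(mL))$ players with two
actions each.

\begin{remark}
The proof also gives a global counterpart of the asymptotic rate
in~\cite[Theorem~3(c)]{hcw}. Let $\delta=0$, and replace the routine by
$M_t+1$ unrounded value iteration steps from $v^{t-1}$, with a sweep
after every evaluation. No correction occurs, and $v^t\le v^*$.
Proposition~\ref{pr:eval}(c) holds with
$\alpha_t=\lambda\|z^j-y^j\|\le\lambda^{M_t+1}E_{t-1}$ in place of
$\alpha$. Each state is again deficient at most once. So, for all but
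at most $m$ values of $t$,
\[
\|v^t-v^*\|\le H\lambda^{M_t+1}\|v^{t-1}-v^*\|.
\]
\end{remark}

\section{Lower bounds}
We now show that the guarantees of Theorem~\ref{th:main} cannot be
improved in the worst case. We begin with the tolerance.

\begin{proposition}\label{pr:tol}
If $\delta>(1-\lambda)\epsilon/2$, no algorithm returns an
$\epsilon$-robust team-optimal rule with probability above $1/2$ on
every game, even with fixed errors.
\end{proposition}
\begin{IEEEproof}
Take one state and two actions with payoffs $\pm\min\{\delta,1\}$,
assigned in random order. The answer $\lambda v$ is admissible for both
actions and both orders. The wrong action loses
$2H\min\{\delta,1\}>\epsilon$.
\end{IEEEproof}

For the number of calls, we give the algorithm a stronger oracle. A
call may use any $v\in\mathbb R^m$. It returns $\rho_{s,a}(v)$ exactly,
together with the first minimizing distribution in a fixed order.

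Hiding the links of a chain among many functions is a known device in
convex optimization~\cite{cjjs}. Here the functions must be monotone,
concave, and contracting, and the chain must be carried by their fixed
point. We achieve this by deleting distributions from one common
uncertainty set.

\subsection{A family of games}
Fix integers $1\le\ell\le k$ and $b\ge1$. There is an absorbing state
$\top$ that pays $1$ per step, and all other payoffs are $0$. There are
$2k$ \emph{groups}, each with $b$ \emph{hard} states and hence
$G=b|\cA|$ pairs $(s,a)$. For each group $i$ and each $k$-element set
$C$ of groups, a distribution $p_{i,C}$ will be specified below. An
\emph{ordinary} pair of group $i$ has the uncertainty set consisting of
the point mass at $\top$ and all the $p_{i,C}$.

Draw distinct groups $i_1,\dots,i_\ell$ uniformly at random, and draw a
uniform \emph{special} pair $\xi_j$ in each group $i_j$. From the
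uncertainty set of $\xi_j$, delete every $p_{i_j,C}$ with
\begin{equation}\label{eq:del}
C\cap\{i_1,\dots,i_{j-1}\}=\emptyset.
\end{equation}
Nothing else depends on these draws. The groups other than
$i_1,\dots,i_\ell$ are called \emph{idle}. There are at least $k$ of
them.

\begin{lemma}\label{lm:hide}
Let $|\cA|\ge2$. For any deterministic algorithm, the probability of
stopping within $\ell kG/128$ calls with a rule that selects all
special pairs is at most $\frac{32}5(2\sqrt2/3)^\ell$.
\end{lemma}

\subsection{The number of backups}
\begin{theorem}\label{th:lower}
There are absolute constants $c,c_0>0$ with the following property. Let
$\lambda\ge1/2$ and $\epsilon\le H/2$, and let $\Gamma\ge c_0$ be one
of

(a) $\min\{m,\ \ln(H/\epsilon)/\ln m\}$, where $|\cA|\ge2$;

(b) $\sqrt{\min\{m,H\}}$, where $|\cA|\ge m$;

(c) $\min\{\ln m,\ H\ln(H/\epsilon)\}$, where $|\cA|\ge m$.

\noindent Suppose that a randomized algorithm returns an
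$\epsilon$-robust team-optimal rule with probability at least $2/3$ on
every game with these parameters. Then on some such game it makes at
least $c\,\Gamma m|\cA|$ calls in expectation.
\end{theorem}
\begin{IEEEproof}
We complete the construction in three ways. In (b) and (c), each group
$i$ has a \emph{hub} $h_i$, from which the team can move to any hard
state of the group. Moves from hubs, and from the \emph{gates} defined
below, are deterministic. Surplus actions repeat a move, and surplus
states are absorbing. In each case we exhibit a solution of
$v=\mathscr Yv$, which must be $v^*$. It equals $H$ at $\top$, and $0$
at the hard states and hubs of idle groups.

\emph{Case (a).} Take $b=1$, $k=\lfloor(m-1)/2\rfloor$, and
$\ell=\min\{k,\lfloor\ln(H/\epsilon)/\ln m\rfloor\}$. Let $p_{i,C}$ be
uniform on the hard states of the groups in $C$. Give the state of
group $i_j$ the value $Z_j=\lambda H(\lambda/k)^{j-1}$.

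An ordinary pair has backup $0$, attained by $k$ idle groups. The pair
$\xi_1$ retains only the move to $\top$ and has backup $\lambda H$. For
$\xi_j$ with $j\ge2$, a worst remaining set consists of $i_{j-1}$ and
$k-1$ idle groups. Its backup is $\lambda Z_{j-1}/k=Z_j$. So the
Bellman equation holds. Since $\lambda/k>1/m$, we have
$Z_\ell>Hm^{-\ell}\ge\epsilon$.

\emph{Case (b).} Take $k=\ell=\lfloor\sqrt{\min\{m,H\}/12}\rfloor$ and
$b=\lfloor m/(4k)\rfloor$. For all groups $i,l$, add a gate $x_{i,l}$
from which the team moves to $h_i$ or $h_l$. Let $p_{i,C}$ be uniform
on $\{x_{i,l}:l\in C\}$. This uses $1+2k+4k^2+2kb\le m$ states.

Give $h_{i_j}$ the value $Z_j=\lambda^2H\beta^{j-1}$, where
\[
\beta=\frac{\lambda^3}{k-\lambda^3(k-1)},\qquad
0\le1-\beta\le k(1-\lambda^3)\le\frac{3k}H.
\]
Give $x_{i,l}$ the value $\lambda\max\{v(h_i),v(h_l)\}$, and give each
hard state its largest backup. An ordinary pair of group $i$ has backup
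$\lambda^2v(h_i)$. The pair $\xi_1$ has backup
$\lambda H=Z_1/\lambda$. For $j\ge2$, the same set as in case (a) is
worst for $\xi_j$, and it gives
\[
\lambda^2\bigl(Z_{j-1}+(k-1)Z_j\bigr)/k=Z_j/\lambda.
\]
Hence the Bellman equation also holds at the hubs. By Bernoulli's
inequality, $Z_\ell\ge H-3k\ell\ge3H/4>\epsilon$.

\emph{Case (c).} Take
$k=\ell=\lfloor\min\{\frac14\log_2m,\frac16H\ln(H/\epsilon)\}\rfloor$
and $b=\lfloor m/(4k)\rfloor$. For each $C$, add a gate $x_C$ from
which the team moves to any $h_l$ with $l\in C$. Let $p_{i,C}$ be the
point mass at $x_C$. This uses at most $1+2k+\sqrt m+m/2\le m$ states.

Give $h_{i_j}$ the value $Z_j=\lambda^{3j-1}H$, give $x_C$ the value
$\lambda\max_{l\in C}v(h_l)$, and give each hard state its largest
backup. Ordinary pairs have backup $0$. The backup of $\xi_j$ is
$\lambda H$ for $j=1$ and $\lambda^2Z_{j-1}$ for $j\ge2$. Both equal
$Z_j/\lambda$, so the Bellman equation holds. Since
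$\lambda\ge e^{-2/H}$, we have $Z_\ell>He^{-6\ell/H}\ge\epsilon$.

\emph{Conclusion.} In every case, $v^*>\epsilon$ at the state of each
special pair. Suppose that a rule $d$ does not select $\xi_j$. Let
nature use one fixed set of $k$ idle groups at all ordinary pairs.
Starting from the state of $\xi_j$, the play then meets hard states
only in group $i_j$ and in idle groups. It uses no special pair and
never reaches $\top$, so its return is $0$. Thus an $\epsilon$-robust
team-optimal rule selects all special pairs.

For $c_0$ large enough we have $\ell\ge51$, $\ell=\Omega(\Gamma)$, and
$kG\ge m|\cA|/8$. The bound in Lemma~\ref{lm:hide} is then below $1/3$.
It holds for randomized algorithms too, by averaging over their random
choices. So with probability at least $1/3$ the algorithm makes more
than $\ell kG/128$ calls on the random game. Its expected cost on some
game is therefore at least $\ell kG/384$.
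\end{IEEEproof}

Compare this with Theorem~\ref{th:main} for large $|\cA|$ and, say,
$\delta\le(1-\lambda)\epsilon/8$. If $\epsilon\le Hm^{-m}$, case (a)
shows that the optimal number of calls is $\Theta(m^2|\cA|)$ for every
$\lambda\ge1/2$. This accuracy takes only $O(m\log m)$ bits. If $m$ is
large in terms of $H$ and $\epsilon$, case (c) shows that the optimal
number is $\Theta(m|\cA|H\log(H/\epsilon))$. For fixed
$\lambda\ge1/2$, case (a) matches the upper bound within a factor
$O(\log m)$ throughout its range.

\section{Conclusions and future work}
We have replaced the convergence theorem for raTPI by a guarantee of at
most $m$ sweeps, valid for all discount factors and accuracies and up
to the optimal threshold for fixed errors. Matching lower bounds settle
the worst-case backup complexity of large teams.

Three questions remain open. When $H\ge m$ and both $H$ and $1/\epsilon$
are polynomial in $m$, our bounds leave a gap between $\sqrt m$ and $m$
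sweeps. For adaptive errors, the tolerance is within a factor of two of
the impossibility threshold. Finally, the polynomial in the lower-order
term of (\ref{eq:cost}) is large for the routine of
Lemma~\ref{lm:routine}(b), and we do not improve the number of calls
for small joint action sets.

\appendix
\subsection{Proof of Lemma~\ref{lm:routine}}
Let $z$ be the fixed point of $f$. Both routines stop at the first
query $x$ with $\|f(x)-x\|\le\tau$. Note that
$\|f(x)-x\|\le2\|x-z\|$.

(a) Start at any $x^0\in\cX$, and let $x^{j+1}$ be a grid point nearest
to $f(x^j)$. Then
\[
\|x^j-z\|\le2H\lambda^j+gH/2\le2H\lambda^j+\tau/8,
\]
which is at most $\tau/2$ after $O(HL)$ steps.

(b) We use the following result of~\cite{openai}, in the form
of~\cite[Theorem~3.9]{fearnley}. Let $h\in\{1,\dots,N\}^m$ have even
coordinates. Suppose that an oracle maps each grid point $x$ to a sign
vector. At every $s$ with $|x(s)-h(s)|=\|x-h\|$, the sign must be $+$
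if $x(s)\le h(s)$ and $-$ otherwise. Then a deterministic algorithm
finds $h$ with $O(m^{60}\log(mN))$ queries, in time polynomial in $m$
and $\log N$.

A reduction from contractions is given in~\cite{fearnley}. We include
one for our grid. Identify $\cX$ with $\{1,\dots,N\}^m$, and let
$h\in\cX$ have even indices and satisfy $\|h-z\|\le g$. Answer a query
$x$ with the signs of $f(x)-x$. If we do not stop at $x$, then
$\|x-z\|>\tau/2\ge2gH$. For $s$ with $|x(s)-h(s)|=\|x-h\|$, it follows
that
\begin{align*}
|x(s)-z(s)|&\ge\|x-z\|-2g\\
&>\lambda\|x-z\|\ge|f(x)(s)-z(s)|.
\end{align*}
Thus $f(x)(s)-x(s)$ has the sign of $z(s)-x(s)$. Since
$|x(s)-h(s)|>g$, this is also the sign of $h(s)-x(s)$. All answers are
therefore valid. If we never stop, the algorithm returns $h$. We then
query $h$, whose residual is at most $2g\le\tau$.

\subsection{Proof of Lemma~\ref{lm:clip}}
Suppose inductively that $\|z^i-z^l\|\le\lambda\|y^i-y^l\|$ for all
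$i,l<j$. By the triangle inequality, any two of the intervals in
(\ref{eq:clip}) meet. Hence they all have a common point, and the
induction hypothesis extends to $j$.

We prove (\ref{eq:low}) by induction. If $z^j(s)\le u^j(s)$, take
$i=j$. Otherwise $z^j(s)$ is the left endpoint of (\ref{eq:clip}), so
$z^j(s)=z^l(s)-\lambda\|y^j-y^l\|$ for some $l<j$. By the triangle
inequality, the index $i$ that works for $l$ also works for $j$. The
proof of (\ref{eq:up}) is symmetric. These two inequalities imply
$z^j\in[-H,H]^m$.

After any number $j$ of queries, the map
\[
f(x)(s)=\max\Bigl\{-H,\ \max_{i\le j}
\bigl(z^i(s)-\lambda\|x-y^i\|\bigr)\Bigr\}
\]
is a $\lambda$-contraction of $[-H,H]^m$ into itself, with
$f(y^i)=z^i$ for all $i\le j$. Since the routine is deterministic, its
run so far is its run on $f$. It therefore queries only points of $\cX$
and stops within $T$ queries, with residual at most $\tau$.

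\subsection{Proof of Lemma~\ref{lm:pool}}
Let $\varphi=\tilde\rho$ for fixed errors, and $\varphi=\rho-\delta$
for adaptive errors. In both models, $\varphi$ does not depend on the
sample, and every answer to $(s,a,y)$ lies in
$[\varphi_{s,a}(y),\varphi_{s,a}(y)+\kappa]$.

Put $K=\lceil\sqrt{|\cA|\Lambda/J}\rceil$. We may assume $K\le|\cA|$,
since otherwise the claim is immediate. For $s\in\cS$ and $y\in\cX$,
let $W(s,y)$ consist of $K$ actions with the largest values
$\varphi_{s,a}(y)$, with ties broken in a fixed way. The sample at $s$
misses $W(s,y)$ with probability at most
$e^{-qK/|\cA|}\le e^{-\Lambda}$. By a union bound, with probability at
least $1-1/|\cA|$ every set $W(s,y)$ contains an action sampled at $s$.

Assume this event. Suppose that a sweep adds $a$ to $\cB_s$, and let
$a'\in W(s,\bar y^s)$ be a sampled action. The preceding evaluation
called $(s,a',\bar y^s)$ and received at most $c_s$. Hence
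\[
\varphi_{s,a}(\bar y^s)>c_s\ge\varphi_{s,a'}(\bar y^s),
\]
so $a\in W(s,\bar y^s)$. Each sweep thus adds at most $K$ actions to
$\cB_s$.

Outside this event, $|\cB_s|\le|\cA|$. Since $J\le m\le\Lambda$, the
expected final size is at most
\[
q+JK+1\le2\sqrt{J|\cA|\Lambda}+J+2\le5\sqrt{J|\cA|\Lambda}.
\]

\subsection{Proof of Lemma~\ref{lm:hide}}
Let $\omega_j=(i_1,\xi_1,\dots,i_j,\xi_j)$, and let $\mathcal G_j$ be
the game in which only $\xi_1,\dots,\xi_j$ are special. Say that a call
\emph{exposes} $j$ if it is made at $\xi_j$ and the first minimizer in
the ordinary uncertainty set is some $p_{i_j,C}$ satisfying
(\ref{eq:del}). A call at $\xi_j$ that does not expose $j$ receives the
ordinary answer. So a call that exposes no index above $j$ is answered
as in $\mathcal G_j$.

\emph{One call.} Given $\omega_j$, a fixed call exposes $j+r$, for
$r\ge1$, with probability at most
\begin{equation}\label{eq:one}
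2^{1-r}/(kG).
\end{equation}
Indeed, the call determines $C$. If all groups drawn so far avoid $C$,
then $C$ contains at least half of the remaining groups. So each of
$i_{j+1},\dots,i_{j+r-1}$ avoids $C$ with conditional probability at
most $1/2$. After these draws, $\xi_{j+r}$ is uniform on at least $kG$
pairs.

\emph{Patterns.} A \emph{record} is a call that exposes an index larger
than all indices exposed earlier. Suppose that a run has $\nu\ge0$
records, with indices $j_1<\dots<j_\nu$ at times $t_1<\dots<t_\nu$. Put
$j_0=t_0=0$ and $U=kG/64$, and define
\[
r_e=j_e-j_{e-1},\qquad n_e=\lceil(t_e-t_{e-1})/U\rceil
\]
for $1\le e\le\nu$. Call $(r_e,n_e)_{1\le e\le\nu}$ the \emph{pattern}
of the run, and put $r_0=\ell-j_\nu$. A run with at most $\ell U/2$
calls satisfies
\begin{equation}\label{eq:pattern}
\sum_{e=0}^{\nu}r_e=\ell,\qquad\sum_{e=1}^{\nu}(n_e-1)\le\ell/2.
\end{equation}

Fix a pattern and consider the following simulation. In phase $e$,
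answer calls as in $\mathcal G_{j_{e-1}}$ until one exposes $j_e$.
Answer that call as in $\mathcal G_{j_e}$ and end the phase. Abort if
no such call occurs among the first $n_eU$ calls of the phase. After
phase $\nu$, answer as in $\mathcal G_{j_\nu}$ until the algorithm
stops. If the true run has the fixed pattern, it coincides with the
simulation, and the simulation does not abort.

Whether the simulation reaches phase $e$, and the list of calls it
would make in that phase, depend only on $\omega_{j_{e-1}}$. By
(\ref{eq:one}), it completes the phase with conditional probability at
most $n_e2^{1-r_e}/64$. Its output depends only on $\omega_{j_\nu}$. So
the output selects the remaining $r_0$ special pairs with conditional
probability at most $|\cA|^{-r_0}\le2^{-r_0}$. The probability of a
successful run with this pattern is therefore at most
\[
2^{-r_0}\prod_{e=1}^{\nu}\frac{n_e2^{1-r_e}}{64}.
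\]

\emph{Summation.} Multiply this bound by
\[
(3/2)^{r_0+\dots+r_\nu-\ell}\;2^{\ell/2-\sum_{e\ge1}(n_e-1)},
\]
which is at least $1$ by (\ref{eq:pattern}). Then sum over all
$\nu,r_0\ge0$ and all $r_e,n_e\ge1$. Since $\sum_{r\ge0}(3/4)^r=4$,
$\sum_{r\ge1}2(3/4)^r=6$, and $\sum_{i\ge1}i2^{1-i}=4$, the total is at
most
\[
\Bigl(\frac{2\sqrt2}3\Bigr)^{\ell}\cdot4\sum_{\nu\ge0}
\Bigl(\frac{24}{64}\Bigr)^{\nu}
=\frac{32}5\Bigl(\frac{2\sqrt2}3\Bigr)^{\ell}.
\]

\end{document}
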